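\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\Rel}{\operatorname{Rel}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Stability of Bow-free Linear Structural Equation Models without Diagonal Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
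We study the condition number of parameter recovery in linear structural equation models. Sankararaman, Louis and Goyal (2019) bounded it by $O(n^2)$ on bow-free paths whose covariance matrix is locally diagonally dominant, and later treated other bow-free graphs under a similar hypothesis. We remove the hypothesis for most inputs. On a path, the condition number is $O(n\log^2 n)$ on $99\%$ of any cube of bounded covariance matrices with fixed side length, wherever the cube lies. On any bow-free graph of bounded in-degree, the corresponding bound is nearly linear in the number of directed paths. Both bounds are tight up to logarithmic factors. In particular, we construct graphs of in-degree two on which recovery is exponentially unstable almost everywhere in a fixed-size cube of well-conditioned covariance matrices. We also determine two thresholds. The dominance constant for paths can be raised from $1/5$ to $1/3$ and no further. In the generative model of the 2019 paper, with weights uniform on $[-h,h]$, the condition number is polynomial exactly when $h<\mathrm e=2.718\ldots$; that paper covered $h<1/5$.
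\end{abstract}

\maketitle

\section{Introduction}

When an experiment cannot be run, causal effects have to be computed from observational statistics, and these are known only approximately. A formula for a causal effect is therefore of little use unless it tolerates small errors in its input.

We study this issue for the \emph{linear structural equation model} (LSEM). It is specified by a mixed graph on $n$ vertices whose directed edges form an acyclic graph. The observed vector satisfies $X=\Lambda^TX+\eta$, where $\Lambda$ is supported on the directed edges. The noise $\eta$ is a centered Gaussian vector whose covariance $\Omega$ is supported on the diagonal and the bi-directed edges. Thus $X$ has covariance
\begin{equation}\label{eq:sigma}
\Sigma=B^{-T}\Omega B^{-1},\qquad B:=I-\Lambda .
\end{equation}
The recovery problem is to find $\Lambda$ from $\Sigma$ and the graph.

The graph is \emph{bow-free} if no pair of vertices carries both kinds of edge. Then $(B^T\Sigma B)_{u,v}=0$ for every edge $u\to v$. If $P=\pa(v)$ is the set of parents of $v$, these equations read
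\begin{equation}\label{eq:recover}
A_v\,\Lambda_{P,v}=(B^T\Sigma)_{P,v},\qquad A_v:=(B^T\Sigma)_{P,P}.
\end{equation}
The coefficients involve only the columns of $\Lambda$ indexed by $P$, so the systems can be solved in topological order \cite{BP02,FDD12}. We call a symmetric matrix $\Sigma$ \emph{regular} if every $A_v$ met in this process is invertible. Almost every $\Sigma$ is regular, but errors can grow at each vertex. Sankararaman, Louis and Goyal \cite{SLG19,SLG22} asked, in effect, the following.

\begin{question}[Informal]\label{q:informal}
Is recovery numerically stable on most instances of a bow-free LSEM?
\end{question}

Their positive results require certain off-diagonal blocks of $\Sigma$ to be small compared with the diagonal blocks, and their random instances are shown to be stable by verifying this requirement. They leave open what happens when the variables are strongly correlated.

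\xhdr{Notation.}
All graphs are acyclic and bow-free and have at least one directed edge. We write $k$ for the largest in-degree and $\Pi$ for the number of directed paths with at least one edge. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and logarithms are natural. An index $j$ denotes an entry $\Sigma_j$ on or above the diagonal, and $\partial_j$ is the derivative in that entry, keeping $\Sigma$ symmetric. An entry is \emph{relevant} if it occurs in \eqref{eq:recover}. Finally, $\Rel(A,\tilde A)$ is the maximum of $|A_{a,b}-\tilde A_{a,b}|/|A_{a,b}|$ over the non-zero entries of $A$.

\begin{definition}[Relative $\ell_\infty$-condition number \cite{SS16,SLG19}]\label{def:kappa}
For regular $\Sigma$, let
\[
\kappa=\kappa(\Lambda,\Sigma):=\lim_{\gamma\to0^+}\ \sup_{\tilde\Sigma}\ \frac{\Rel(\Lambda,\tilde\Lambda)}{\Rel(\Sigma,\tilde\Sigma)} .
\]
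Here $\tilde\Sigma\ne\Sigma$ ranges over symmetric matrices with $|\tilde\Sigma_j-\Sigma_j|\le\gamma|\Sigma_j|$ for all $j$, and $\tilde\Lambda$ is recovered from $\tilde\Sigma$ by \eqref{eq:recover}.
\end{definition}

Recovery is differentiable at regular matrices, so
\begin{equation}\label{eq:kappa}
\kappa=\max_{\Lambda_{u,v}\neq0}\ \sum_j|\Sigma_j|\,\frac{|\partial_j\Lambda_{u,v}|}{|\Lambda_{u,v}|}.
\end{equation}

\begin{definition}[Paths and saturated graphs]
A \emph{bow-free path} is a bow-free graph with directed part $1\to2\to\dots\to n$. A bow-free graph is \emph{saturated} if every pair without a directed edge has a bi-directed edge.
\end{definition}

On a path we abbreviate $\ell_i=\Lambda_{i,i+1}$, $s_i=\Sigma_{i,i}$, $b_i=\Sigma_{i,i+1}$ and $c_i=\Sigma_{i-1,i+1}$, with $\ell_0=b_0=c_1=0$. Then \eqref{eq:recover} is the recurrence used in \cite{SLG19}:
\begin{equation}\label{eq:path}
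\ell_i=g_i(\ell_{i-1}),\qquad g_i(z):=\frac{b_i-c_iz}{s_i-b_{i-1}z}.
\end{equation}

We use two models of the input. The first makes no comparison between different entries of $\Sigma$ and no assumption on $\Lambda$.

\begin{model}[$\phi$-smooth covariances]\label{mod:smooth}
The relevant entries $\Sigma_j$ are independent, lie in $[-1,1]$, and have densities bounded by $\phi$. The other entries are arbitrary.
\end{model}

For example, start from any matrix with entries of modulus at most $1-\sigma$ and move each relevant entry uniformly within distance $\sigma$. The uniform distribution on this cube has $\phi=1/(2\sigma)$.

\begin{remark}
On a saturated graph, each regular positive definite $\Sigma$ comes from exactly one pair $(\Lambda,\Omega)$. So almost every point of a cube of positive definite matrices is an instance of the LSEM, and $\kappa$ does not depend on the recovery algorithm. All our lower bounds use saturated graphs. On other graphs our upper bounds concern the map \eqref{eq:recover}, and Model~\ref{mod:smooth} describes a noisy input that need not satisfy the additional zero constraints on $\Omega$.
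\end{remark}

The second model contains the deterministic models of both \cite{SLG19} and \cite{SLG22}.

\begin{model}[Local dominance]\label{mod:dom}
The parameters are $0\le\alpha<1$, $0\le\beta\le1$, $\kappa_0\ge1$ and $\lambda>0$. Every directed edge has $|\Lambda_{u,v}|\ge1/\lambda$. For every $v$ with $P=\pa(v)\ne\emptyset$, and with $Q=\bigcup_{u\in P}\pa(u)$, the block $\Sigma_{P,P}$ is invertible and
\begin{gather*}
\|\Sigma_{P,P}^{-1}\|\cdot\max\{\|\Sigma_{P,v}\|,\|\Sigma_{Q,P}\|,\|\Sigma_{Q,v}\|\}\le\alpha,\\
\|\Sigma_{P,P}^{-1}\|\,\|\Sigma_{P,P}\|\le\kappa_0,\qquad \|\Lambda_{Q,P}\|\le\beta .
\end{gather*}
\end{model}

The main theorem of \cite{SLG19} concerns paths with $\alpha\le1/5$, $\beta=\kappa_0=1$ and $\lambda\le n^2$. It gives $\kappa=O(\lambda)=O(n^2)$.

\begin{question}[Formal]\label{q:formal}
How large is $\kappa$ typically under Model~\ref{mod:smooth}? For which $\alpha$ does Model~\ref{mod:dom} guarantee a polynomial bound?
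\end{question}

\subsection{Our Contributions}

Our main result needs neither dominance nor upper or lower bounds on the weights.

\begin{theorem}[Stability Result]\label{thm:main}
Let $\Sigma$ follow Model~\ref{mod:smooth} and let $0<\varepsilon<1$. Then $\Sigma$ is almost surely regular, and each of the following holds with probability at least $1-\varepsilon$.
\begin{enumerate}
\item[(i)] On a bow-free path, $\kappa\le C\,n\log^2n$, where $C$ depends only on $\phi$ and $\varepsilon$.
\item[(ii)] On any bow-free graph, with $W=(k+1)^3\,\Pi$,
\[
\kappa\le 6\phi\,\frac W\varepsilon\log\frac W\varepsilon .
\]
\end{enumerate}
\end{theorem}

The bound in (ii) is polynomial in $n$, $\phi$ and $1/\varepsilon$ for every orientation of a forest, for graphs of bounded depth and any degree, and for graphs of bounded in-degree and depth $O(\log n)$.

Next we strengthen the known guarantees that hold for every instance.

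\begin{theorem}[Worst-case Stability Result]\label{thm:worst}
Consider an LSEM on any bow-free graph.
\begin{enumerate}
\item[(i)] Under Model~\ref{mod:dom}, $\Sigma$ is regular and
\[
\kappa\le4\kappa_0\lambda\,(q+q^2+\dots+q^{n-1}),\qquad q:=\frac{\sqrt k\,\alpha(1+\alpha)}{(1-\alpha\beta)^2}.
\]
In particular, on paths $\kappa=O(\lambda)$ for each fixed $\alpha<1/3$, and $\kappa\le4n\lambda$ for $\alpha=1/3$.
\item[(ii)] If $\|\Lambda\|\le1/4$, $\|\Omega-I\|\le1/4$, and all edge weights have modulus at least $1/\lambda$, then $\Sigma$ is regular and $\kappa=O(\lambda\sqrt n)$, whatever the degrees.
\end{enumerate}
\end{theorem}

Part (i) contains the main theorem of \cite{SLG19}. It also relaxes the condition of \cite{SLG22} from $\alpha=O(1/(k\kappa_0))$ to $\alpha=O(1/\sqrt k)$; see Remark~\ref{rem:compare}.

The third theorem shows that both parts of Theorem~\ref{thm:main} are nearly tight and that $1/3$ is the exact threshold for paths.

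\begin{theorem}[Instability Result]\label{thm:bad}
\leavevmode
\begin{enumerate}
\item[(i)] There is a $5$-smooth distribution of positive definite matrices for which the path has $\kappa=\Omega(n)$ with probability at least $0.99$.
\item[(ii)] There are constants $c,C,\sigma_0>0$ with $C\sigma_0\le0.1$ such that the following holds. For each $n=3m+2$, $m\ge1$, there is a saturated graph with in- and out-degrees at most two and $\Pi=\Theta(2^m)$, together with a matrix $\Sigma^0$. For $0<\sigma\le\sigma_0$, let $\mathcal C_\sigma$ be the cube obtained by moving each relevant entry of $\Sigma^0$ by at most $\sigma$. All matrices in $\mathcal C_\sigma$ have their eigenvalues in $[c,1/c]$, and almost all of them satisfy
\[
\kappa\ge c\,(2-C\sigma)^m .
\]
\item[(iii)] For each $\alpha\in(1/3,1)$ there are positive definite instances on the saturated path that satisfy Model~\ref{mod:dom} with $\beta=\kappa_0=1$, have all weights in $[1/3,1]$, and have $\kappa\ge2^{\Omega(n)}$.
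\end{enumerate}
\end{theorem}

With $\sigma=\sigma_0$, part (ii) gives $\kappa=\Omega(1.2^n)$ almost everywhere in a cube of fixed side length. Thus, in the sense of Model~\ref{mod:smooth}, the answer to Question~\ref{q:informal} is yes for paths and no for general bow-free graphs. With $\sigma=\sigma_0/n$, it gives $\kappa=\Omega(\Pi)$, while Theorem~\ref{thm:main}(ii), applied to $\Sigma/2$, gives $O(\Pi\log^2\Pi)$ for fixed $\varepsilon$.

Finally, Section~\ref{sec:random} treats the generative model of \cite{SLG19}, in which the weights are uniform on $[-h,h]$. That paper proves stability for $h<1/5$, observes it experimentally at $h=1$, and shows that dominance can fail for $h>1$. Theorem~\ref{thm:gen} locates the transition at Euler's number $\mathrm e$.

\subsection{Related work}

\xhdr{Identifiability.}
Brito and Pearl \cite{BP02} proved that bow-free models are generically identifiable. Equation~\eqref{eq:recover} is a case of the half-trek method \cite{FDD12}, and global identifiability is characterized in \cite{DFS11}. Hollering, Misra and Sturma \cite{HMS26} search for identifying formulas of low degree that may reuse parameters identified earlier. The degree that matters here is the one obtained after those parameters are eliminated.

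\xhdr{Robust identifiability.}
Schulman and Srivastava \cite{SS16} introduced condition numbers to causal identification and gave ill-conditioned semi-Markovian models. Upper bounds in that setting appear in \cite{GKSS21}. The closest papers to ours are \cite{SLG19,SLG22}, and the proof of Theorem~\ref{thm:worst}(i) is a tighter form of their induction. The unstable example of \cite{SLG19} has four vertices and approaches a non-identifiable point, whereas the instability in Theorem~\ref{thm:bad}(ii) fills a cube. That theorem does not conflict with the high-probability result of \cite{SLG22}, which concerns a distribution under which dominance holds.

\xhdr{Smoothed analysis and random products.}
Smoothed analysis is due to Spielman and Teng \cite{ST04}, and the formulation by bounded densities follows \cite{BV06}. Bounding smoothed condition numbers through algebraic degree is the approach of \cite{BCL08}; componentwise condition numbers in linear algebra are treated in \cite{CC13}. Lemma~\ref{lem:gap} adapts Furstenberg's unitary-operator argument \cite{F63}; see \cite{G22} for non-stationary products. The role of $\E\log|\ell_i|$ in Section~\ref{sec:random} is familiar from random affine recursions \cite{V79}. We prove the versions of these tools that we use.

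\section{Bow-free Graphs --- Stable Instances}

We begin with three helper lemmas. The first describes how an error passes from the parents of a vertex to the vertex itself.

\begin{lemma}\label{lem:linear}
Let $\Sigma$ be regular, let $M=\Sigma B$, and let $\Delta$ be the derivative of $\Lambda$ in a symmetric direction $\cE$. For every edge $u\to v$,
\begin{equation}\label{eq:lin}
(\Delta^TM+M^T\Delta)_{u,v}=(B^T\cE B)_{u,v}.
\end{equation}
Equivalently, with $P=\pa(v)$ and $Q=\bigcup_{u\in P}\pa(u)$,
\begin{equation}\label{eq:linblock}
A_v\Delta_{P,v}=(B^T\cE B)_{P,v}-(\Delta_{Q,P})^TM_{Q,v}.
\end{equation}
\end{lemma}

\begin{proof}
Differentiate $(B^T\Sigma B)_{u,v}=0$, noting that the derivative of $B$ is $-\Delta$. For the second form, use $A_v=(M^T)_{P,P}$ and the fact that column $u$ of $\Delta$ is supported on $\pa(u)$.
\end{proof}

The second lemma bounds the degree of the recovery map. Let $p(v)$ be the number of directed paths with at least one edge that end at $v$. Then $p(v)=\sum_{u\in\pa(v)}(p(u)+1)$ and $\sum_vp(v)=\Pi$.

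\begin{lemma}\label{lem:degree}
For each $v$ there is a vector $\psi_v$, supported on $\{v\}\cup\pa(v)$, whose coordinates are polynomials in the relevant entries and which has the following properties.
\begin{enumerate}
\item[(a)] The coordinate $\psi_{v,v}$ is not the zero polynomial.
\item[(b)] If $\psi_{v,v}(\Sigma)\ne0$ for all $v$, then $\Sigma$ is regular and column $v$ of $B$ is $\psi_v/\psi_{v,v}$.
\item[(c)] If $d_{v,j}$ is the largest degree in $\Sigma_j$ of a coordinate of $\psi_v$, then $\sum_jd_{v,j}\le(k+1)^2p(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction in topological order. If $v$ has no parents, let $\psi_v$ be the $v$-th standard basis vector. Otherwise let $P=\pa(v)$. Form the $|P|\times(|P|+1)$ matrix $R$ whose row $u\in P$ is $\psi_u^T\Sigma$ restricted to the columns $P\cup\{v\}$. Let $\psi_v$ be the vector of signed maximal minors of $R$, with signs chosen so that $R\psi_v=0$ and $\psi_{v,v}=\det R_{P,P}$.

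At $\Sigma=I$ we have $R=[\,I\mid0\,]$ by induction, so $\psi_v$ is again the $v$-th basis vector. This proves (a).

Under the hypothesis of (b), row $u$ of $R$ is $\psi_{u,u}$ times the corresponding part of row $u$ of $B^T\Sigma$. Hence $\psi_{v,v}=\det A_v\prod_{u\in P}\psi_{u,u}$. So $A_v$ is invertible, and $R\psi_v=0$ is equation \eqref{eq:recover}.

For (c), row $u$ of $R$ has degree at most $d_{u,j}$ in $\Sigma_j$, plus one if $\Sigma_j$ lies in the block with rows $\{u\}\cup\pa(u)$ and columns $\{v\}\cup P$. That block has at most $(k+1)^2$ entries. Minors are linear in each row, so
\[
\sum_jd_{v,j}\le\sum_{u\in P}\Big(\sum_jd_{u,j}+(k+1)^2\Big)\le(k+1)^2p(v).\qedhere
\]
\end{proof}

The third lemma will show that the recurrence \eqref{eq:path} forgets old errors. Identify $\R\cup\{\infty\}$ with the circle $\T=\R/\pi\mathbb Z$ by $z=\tan\theta$. For an invertible M\"obius map $g$, let $\dot g$ be its derivative in the coordinate $\theta$. The operator $U_gf=|\dot g|^{1/2}(f\circ g)$ is an isometry of the real space $L^2(\T)$, and $U_gU_{g'}=U_{g'\circ g}$.

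\begin{lemma}\label{lem:gap}
For each $\phi$ there is $\rho<1$ with the following property. Fix $a,b$ with $1/(4\phi)\le|a|,|b|\le1$. Let $s,c\in[-1,1]$ be independent with densities at most $\phi$, and let $g(z)=g_{s,c}(z)=(b-cz)/(s-az)$. Then $\|\E U_g\|\le\rho$.
\end{lemma}

\begin{proof}
Suppose not. Then there is a sequence of admissible choices, with unit vectors $f,f'\in L^2(\T)$, along which
\[
\E\|U_gf-f'\|^2=2-2\langle\E U_gf,f'\rangle\longrightarrow0 .
\]
Consider the probability measures $\mu=f^2d\theta$ and $\nu=(f')^2d\theta$. The density of $(g^{-1})_*\mu$ is $(U_gf)^2$, and $\|(U_gf)^2-(f')^2\|_{L^1}\le2\|U_gf-f'\|$. So the expected total variation distance between $g_*\nu$ and $\mu$ tends to zero. The same is then true of their L\'evy--Prokhorov distance.

Pass to a subsequence along which $a,b$ converge, and $\mu$, $\nu$ and the laws of $s,c$ converge weakly. We use the same letters for the limits. The limiting laws of $s,c$ still have densities at most $\phi$, so $cs\ne ab$ almost surely. Wherever $cs\neq ab$, the L\'evy--Prokhorov distance between $g_*\nu$ and $\mu$ is a bounded continuous function of $(a,b,s,c,\mu,\nu)$. Therefore, in the limit, $(g_{s,c})_*\nu=\mu$ almost surely.

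By Fubini's theorem there are two distinct non-zero values of $s$ for each of which this identity holds for infinitely many $c$. For either value, choose such $c,c'$ with $0<|ab-cs|<|ab-c's|$. The map $g_{s,c'}^{-1}\circ g_{s,c}$ preserves $\nu$ and fixes $0$ and $s/a$. Its derivative at $0$ is $(ab-cs)/(ab-c's)$, which has modulus less than one. Hence the orbit of every point other than $s/a$ tends to $0$, and $\nu$ is supported on $\{0,s/a\}$.

Using both values of $s$, we find that $\nu$ is the point mass at $0$. Then $\mu$ is the point mass at $b/s$ for two different values of $s$. This is impossible because $b\ne0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We prove (ii) first. Almost surely, no non-zero polynomial among the coordinates of the $\psi_v$ vanishes at $\Sigma$. By Lemma~\ref{lem:degree}, $\Sigma$ is then regular and $\Lambda_{u,v}=-\psi_{v,u}/\psi_{v,v}$. The relevant entries have modulus at most one, so \eqref{eq:kappa} gives
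\[
\kappa\le\sum_v\sum_f\sum_j|\partial_jf/f|,
\]
where $f$ ranges over the non-zero coordinates of $\psi_v$. There are at most $k+1$ of these. The degrees of the $f$ in the corresponding variables $\Sigma_j$ therefore sum to at most $(k+1)^3\Pi=W$, and $W\ge8$. The tail bound of Lemma~\ref{lem:tail} in the appendix now gives (ii).

We turn to (i). By (ii), we may assume that $n$ is large in terms of $\phi$ and $\varepsilon$. Each entry occurs in at most two of the maps $g_i$. So each $\ell_t$ is a ratio of two non-zero polynomials of degree at most two in every entry.

\xhdr{Crude bounds.}
The number $\ell_{i-1}$ does not depend on $b_i$, $c_i$ or $s_i$. Thus, with probability $1-O(\phi/n)$, all the numbers
\[
|b_i|,\qquad |c_i|\ \ (i\ge2),\qquad |b_i-c_i\ell_{i-1}|,\qquad |s_i-b_{i-1}\ell_{i-1}|
\]
are at least $n^{-2}$. Call this event $\mathcal G$. On $\mathcal G$, put $D=|s_i-b_{i-1}\ell_{i-1}|$. Then $|\ell_{i-1}|\le n^2(1+D)\le2n^4D$, and so $|\ell_i|\le(1+|\ell_{i-1}|)/D\le3n^4$. Exchanging numerator and denominator gives the same bound for $1/|\ell_i|$. Hence
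\begin{equation}\label{eq:crude}
n^{-5}\le|\ell_i|\le n^5\qquad(1\le i<n)\quad\text{on }\mathcal G.
\end{equation}
Also, Lemma~\ref{lem:tail} with $W=O(n^2)$ and failure probability $1/n$ gives
\begin{equation}\label{eq:crude2}
\sum_r\sum_j|\partial_j\ell_r/\ell_r|\le n^4 .
\end{equation}

\xhdr{Old entries.}
Let $L=\lceil C_\phi\log n\rceil$, with $C_\phi$ chosen below. For $t>L$, put $r=t-L$ and $\Gamma=g_t\circ\dots\circ g_{r+1}$. Given all the $b_i$, the maps $g_i$ are independent, so
\[
\E\Big[\int_\T|\dot\Gamma|^{1/2}\,\Big|\,(b_i)\Big]
=\Big\langle1,\prod_{i=r+1}^t\E[U_{g_i}\mid b_{i-1},b_i]\,1\Big\rangle
\le\pi\prod_{i=r+1}^t\big\|\E[U_{g_i}\mid b_{i-1},b_i]\big\| .
\]
Every factor is at most one. By Lemma~\ref{lem:gap}, the $i$-th factor is at most $\rho$ when $|b_{i-1}|,|b_i|\ge1/(4\phi)$. This event has probability at least $1/4$, and these events are independent for $i=r+1,r+3,\dots$. With $\rho_1=(3+\rho)/4<1$ we obtain $\E\int_\T|\dot\Gamma|^{1/2}\le\pi\rho_1^{\lfloor L/2\rfloor}$. So the Lebesgue measure of $Z=\{\theta:|\dot\Gamma(\theta)|>n^{-9}\}$ satisfies
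\[
\E|Z|\le\pi n^{9/2}\rho_1^{\lfloor L/2\rfloor}.
\]

Write $\ell_i=\tan\theta_i$ and fix every entry except $s_r$. This fixes $Z$ and $\ell_{r-1}$. Since $\cot\theta_r=(s_r-b_{r-1}\ell_{r-1})/(b_r-c_r\ell_{r-1})$, the map $s_r\mapsto\theta_r$ is injective. On $\mathcal G$ it satisfies
\[
|ds_r/d\theta_r|=|b_r-c_r\ell_{r-1}|\,(1+\ell_r^{-2})\le4n^{15}.
\]
Hence $\PP[\mathcal G\text{ and }\theta_r\in Z]\le4\phi n^{15}\,\E|Z|$, which is at most $n^{-2}$ if $C_\phi$ is large enough.

A union bound shows that, with probability $1-O(\phi/n)$, we have \eqref{eq:crude}, \eqref{eq:crude2} and $|\dot\Gamma(\theta_r)|\le n^{-9}$ for all $t>L$. Call $j$ \emph{old for $t$} if $t>L$ and $\Sigma_j$ does not occur in $g_{r+1},\dots,g_t$. For such $j$, the chain rule gives
\[
\Big|\frac{\partial_j\ell_t}{\ell_t}\Big|
=\frac{|\ell_t|+|\ell_t|^{-1}}{|\ell_r|+|\ell_r|^{-1}}\,|\dot\Gamma(\theta_r)|\,\Big|\frac{\partial_j\ell_r}{\ell_r}\Big|
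\le n^{-4}\Big|\frac{\partial_j\ell_r}{\ell_r}\Big|.
\]
By \eqref{eq:crude2}, the old entries contribute at most one to the sum for $\ell_t$ in \eqref{eq:kappa}.

\xhdr{Recent entries.}
Each $\ell_t$ depends on at most $3L+1$ entries that are not old for $t$. Apply Lemma~\ref{lem:tail} to these entries and to the numerators and denominators of all the $\ell_t$, with $W=4n(3L+1)$ and failure probability $\varepsilon/2$. The total contribution is $O(n\log^2n)$, with a constant depending on $\phi$ and $\varepsilon$. The overall failure probability is $\varepsilon/2+O(\phi/n)\le\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:worst}}

Fix a symmetric $\cE$ with $|\cE_j|\le|\Sigma_j|$ for all $j$, and let $\Delta$ be as in Lemma~\ref{lem:linear}. By \eqref{eq:kappa}, it suffices to bound $\lambda\max_{u,v}|\Delta_{u,v}|$ uniformly in $\cE$.

For (i), fix a vertex $v$ with parents and put $s=1/\|\Sigma_{P,P}^{-1}\|$. The matrix $A_v=\Sigma_{P,P}-(\Lambda_{Q,P})^T\Sigma_{Q,P}$ is invertible, with $\|A_v^{-1}\|\le1/(s(1-\alpha\beta))$. In particular, $\Sigma$ is regular. From \eqref{eq:recover} and $M_{Q,v}=\Sigma_{Q,v}-\Sigma_{Q,P}\Lambda_{P,v}$ we get
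\[
\|\Lambda_{P,v}\|\le\tau:=\frac{\alpha(1+\beta)}{1-\alpha\beta},\qquad
\|M_{Q,v}\|\le s\alpha(1+\tau)=\frac{s\alpha(1+\alpha)}{1-\alpha\beta}.
\]
For any set $J$ of rows, $\|\cE_{J,v}\|\le\|\Sigma_{J,v}\|$ and $\|\cE_{J,P}\|\le\|\Sigma_{J,P}\|_F\le\sqrt k\,\|\Sigma_{J,P}\|$. Moreover,
\[
(B^T\cE B)_{P,v}=\cE_{P,v}-(\Lambda_{Q,P})^T\cE_{Q,v}-\big(\cE_{P,P}-(\Lambda_{Q,P})^T\cE_{Q,P}\big)\Lambda_{P,v}.
\]
It follows that
\[
\|A_v^{-1}(B^T\cE B)_{P,v}\|\le\tau+\frac{\sqrt k(\kappa_0+\alpha\beta)\tau}{1-\alpha\beta}
\le\frac{\sqrt k(1+\kappa_0)\tau}{1-\alpha\beta}\le4\kappa_0q .
\]
Since $\|\Delta_{Q,P}\|\le\sqrt k\max_{u\in P}\|\Delta_{\pa(u),u}\|$, equation \eqref{eq:linblock} yields
\[
\|\Delta_{P,v}\|\le4\kappa_0q+q\max_{u\in P}\|\Delta_{\pa(u),u}\|.
\]
Induction in topological order proves the bound. On a path we may take $k=\kappa_0=\beta=1$. Then $q=\alpha(1+\alpha)/(1-\alpha)^2$, which is less than one for $\alpha<1/3$ and equals one at $\alpha=1/3$.

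For (ii), note that $M-I=B^{-T}(\Omega-I+\Lambda^T)$ has norm at most $\frac43\cdot\frac12=\frac23$. So every principal submatrix of $M^T$ is invertible, and $\Sigma$ is regular. Multiply \eqref{eq:lin} by $\Delta_{u,v}$ and sum over the edges. In the Frobenius inner product, this gives
\[
\langle\Delta+\Delta^T,M^T\Delta\rangle=\langle\Delta,B^T\cE B\rangle .
\]
The supports of $\Delta$ and $\Delta^T$ are disjoint, so the left side is at least $(1-\frac{2\sqrt2}3)\|\Delta\|_F^2$. The right side is at most $\|\Delta\|_F\|B\|^2\|\Sigma\|_F$. As $\|B\|$ and $\|\Sigma\|$ are $O(1)$, we conclude that $\|\Delta\|_F=O(\sqrt n)$. \qed

\begin{remark}\label{rem:compare}
Theorem~1 of \cite{SLG22}, in its arXiv version, gives the bound $O(n^2/\sqrt k)$. Its hypotheses imply Model~\ref{mod:dom}, where our $\alpha$ is their $\alpha\kappa_0$. They also include $\lambda<n^2$ and
\[
\frac{\alpha}{1-\alpha\beta}\Big(1+\frac{\kappa_0(1+\beta)}{1-\alpha\beta}\Big)<\frac{0.99}k .
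\]
The left side is at least $\alpha(1+\kappa_0)/(1-\alpha\beta)^2$. So $\alpha\kappa_0<1$, hence $\kappa_0(1+\alpha)\le1+\kappa_0$, and hence $\kappa_0q<0.99/\sqrt k$. Theorem~\ref{thm:worst}(i) therefore recovers that bound for the condition number of Definition~\ref{def:kappa}. The definition in \cite{SLG22} also allows finite perturbations of size below $n^{-4}$, which we do not consider.
\end{remark}

\section{Instability Examples}

This section proves the three parts of Theorem~\ref{thm:bad} in order.

\subsection{A linear lower bound on paths}

Choose independently the diagonal entries uniformly in $[1/2,1]$, and the entries at distance one or two from the diagonal uniformly in $[-1/10,1/10]$. Set the others to zero. The matrix is $5$-smooth, and it is positive definite by diagonal dominance. Induction in \eqref{eq:path} gives $|\ell_i|\le1/2$.

Fix $T\ge1$ and an even $t<n$, and condition on $s_i,b_i,c_i$ for $i\le t-2$. With probability at least $1/4$, both $|b_{t-1}-c_{t-1}\ell_{t-2}|$ and $|c_t|$ are at least $1/20$. In that case $y=c_t\ell_{t-1}$ satisfies $1/420\le|y|\le1/20$. With further probability $1/(84T)$, we have $|b_t-y|\le1/(840T)$. The term of \eqref{eq:kappa} for the weight $\ell_t$ and the entry $b_t$ is then $|b_t|/|b_t-y|\ge T$. Hence
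\[
\PP[\kappa<T]\le\Big(1-\frac1{336T}\Big)^{\lfloor(n-1)/2\rfloor}.
\]
Taking $T$ to be a small constant times $n$ proves (i). \qed

\subsection{A cube of unstable instances}

The idea is to make the recovery procedure iterate the doubling map of the circle. This map expands everywhere, and it still does so after a small change in $\Sigma$.

\xhdr{The graph.}
Order the vertices as $u_0,v_0,w_0,u_1,v_1,w_1,\dots,w_{m-1},u_m,v_m$. The directed edges are
\[
u_i\to v_i,\qquad v_i\to w_i,\qquad v_i\to u_{i+1},\qquad w_i\to u_{i+1},
\]
and all other pairs are bi-directed. We have $p(v_0)=1$ and $p(v_{i+1})=2p(v_i)+4$, so $\Pi=\Theta(2^m)$. Every relevant entry lies within distance three of the diagonal.

\xhdr{The covariance.}
Let $(X_{u_i})$ and $(X_{v_i})$ be independent Gaussian sequences with covariances $0.49^{|i-i'|}$ and $0.95^{|i-i'|}$ respectively. Let $X_{w_i}$ be a linear combination of $X_{u_i}$, $X_{u_{i+1}}$ and a fresh standard Gaussian, chosen so that $(X_{u_i},X_{w_i},X_{u_{i+1}})$ has covariance
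\[
\begin{pmatrix}1&0.1&0.49\\0.1&1&0.9\\0.49&0.9&1\end{pmatrix}.
\]
This is possible, with a non-zero coefficient on the fresh Gaussian, because the leading minors are $1$, $0.99$ and $0.0281$. Let $\Sigma^*$ be the covariance of $X$.

For $0<r<1$, the matrix $(r^{|i-i'|})$ has its eigenvalues in $[\frac{1-r}{1+r},\frac{1+r}{1-r}]$. The linear map from the two sequences and the fresh Gaussians to $X$ is banded with bounded entries, and so is its inverse. So the eigenvalues of $\Sigma^*$ lie between two positive constants independent of $m$.

Obtain $\Sigma^0$ from $\Sigma^*$ by changing the symmetric entry $(u_0,v_0)$ from $0$ to $2\sigma_0$. Every $\Sigma\in\mathcal C_\sigma$ has $\|\Sigma-\Sigma^*\|\le9\sigma_0$. The claim about eigenvalues follows if $\sigma_0$ is small.

\xhdr{One block of the recovery.}
Write $u,v,w,u',v'$ for $u_i,v_i,w_i,u_{i+1},v_{i+1}$. We run \eqref{eq:recover} on this block with the entries of $\Sigma^*$, treating $t=\Lambda_{u,v}$ as a free input. At $w$ we get $\Lambda_{v,w}=-0.1t$. At $u'$, the weights $x=\Lambda_{v,u'}$ and $y=\Lambda_{w,u'}$ satisfy
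\[
x-0.1t\,y=-0.49t,\qquad 0.1t\,x+y=0.9 .
\]
Thus
\[
x=\frac{-0.4t}{1+0.01t^2},\qquad y=\frac{0.9+0.049t^2}{1+0.01t^2}.
\]
At $v'$ we get
\begin{equation}\label{eq:double}
t'=\Lambda_{u',v'}=\frac{-0.95x}{1-0.9y}=\frac{0.38t}{0.19-0.0341t^2}=\frac{2t}{1-\omega^2t^2},\qquad\omega:=\sqrt{\frac{341}{1900}}.
\end{equation}
In the coordinate $\theta\in\T$ given by $\tan\theta=\omega t$, this is the map $\theta\mapsto2\theta$.

\xhdr{Perturbing the block.}
For general entries, use the construction in Lemma~\ref{lem:degree}. There $\psi_w$ is linear in $\psi_v$, $\psi_{u'}$ is bilinear in $(\psi_v,\psi_w)$, and $\psi_{v'}$ is linear in $\psi_{u'}$. So $(\psi_{v',v'},-\psi_{v',u'})$ is a pair of quadratic forms in $(z_0,z_1)=(\psi_{v,v},-\psi_{v,u})$. Their coefficients are polynomials in the entries of the block, and these polynomials are the same for every block.

At $\Sigma^*$, the calculation above shows that the pair is $(0.19z_0^2-0.0341z_1^2,\ 0.38z_0z_1)$. It has no zero on the unit circle. Hence, for nearby entries, it defines a map $\T\to\T$ that is jointly smooth in the angle and the entries. By compactness of $\T$ there is a constant $C$ such that this map has derivative at least $2-C\sigma'$ everywhere, whenever the entries are within a sufficiently small $\sigma'$ of those of $\Sigma^*$.

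Choose $\sigma_0$ so that this applies with $\sigma'=3\sigma_0$ and so that $C\sigma_0\le0.1$. Throughout $\mathcal C_\sigma$, the first block then has derivative at least one, and each later block has derivative at least $2-C\sigma$.

\xhdr{The condition number.}
Let $\Sigma\in\mathcal C_\sigma$ be regular, and put $t_i=\Lambda_{u_i,v_i}$ and $\tan\theta_i=\omega t_i$. The entry $a=\Sigma_{u_0,u_0}$ enters the recovery only through $t_0=\Sigma_{u_0,v_0}/a$, which lies in $[\sigma_0/2,6\sigma_0]$. So $|a\,\partial\theta_0/\partial a|=|\sin\theta_0\cos\theta_0|\ge c'$ for a constant $c'>0$. If $t_m\neq0$, then \eqref{eq:kappa} gives
\[
\kappa\ge\Big|\frac a{t_m}\frac{\partial t_m}{\partial a}\Big|
=\frac1{|\sin\theta_m\cos\theta_m|}\,\Big|a\frac{\partial\theta_m}{\partial a}\Big|
\ge c'(2-C\sigma)^m .
\]
The non-regular matrices form a null set by Lemma~\ref{lem:degree}. The same holds for the zero set of $t_m$, which is a non-constant rational function because $\partial\theta_m/\partial a\ne0$. This proves (ii). \qed

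\subsection{Dominance constants above $1/3$}

The model grows with $\alpha$, so we may assume $1/3<\alpha\le0.35$. Starting from $\ell_0=0$, define
\[
a_i=\min\{\alpha,1-2\alpha\ell_{i-1}\},\qquad
\ell_i=\frac{a_i+\alpha\ell_{i-1}}{1-\alpha\ell_{i-1}}=\min\{f(\ell_{i-1}),1\},
\]
where $f(z)=\alpha(1+z)/(1-\alpha z)$. Then $\alpha\le\ell_i\le1$ and $1-2\alpha\le a_i\le\alpha$ for $i\ge1$. The function
\[
f(z)-z=\frac{\alpha(1-z)^2+(3\alpha-1)z}{1-\alpha z}
\]
has a positive minimum on $[0,1]$. So $\ell_i=1$ and $a_i=1-2\alpha$ after a number of steps that depends only on $\alpha$.

Now set
\[
s_1=1,\qquad b_i=a_is_i,\qquad s_{i+1}=b_i/\alpha,\qquad c_i=-\alpha s_i\quad(i\ge2).
\]
We have $|b_{i-1}|,|b_i|,|c_i|\le\alpha s_i$, and \eqref{eq:path} returns the weights $\ell_i$ just defined. So Model~\ref{mod:dom} holds.

The correlations at distance one are $\sqrt{\alpha a_i}$, and those at distance two are $-\alpha\sqrt{a_{i-1}/a_i}$. All have modulus less than $1/2$, so every consecutive $3\times3$ block is positive definite. To fill in the other entries, construct each $X_{i+1}$ as a linear combination of $X_{i-1}$, $X_i$ and a fresh Gaussian, matching its block. The resulting $\Sigma$ is positive definite and regular, and is thus an instance on the saturated path.

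Finally,
\[
g_i'(\ell_{i-1})=\frac{\alpha(1+a_i)}{(1-\alpha\ell_{i-1})^2}\qquad(i\ge2).
\]
This is always positive, and it equals $2\alpha/(1-\alpha)>1$ for all but boundedly many $i$. The entry $s_1$ enters the recovery only through $\ell_1=b_1/s_1$. Its term in \eqref{eq:kappa} gives $\kappa\ge c_\alpha\big(2\alpha/(1-\alpha)\big)^n$ with $c_\alpha>0$. This proves (iii). \qed

\section{When are randomly generated parameters stable?}\label{sec:random}

\xhdr{Generative model.}
We use the model of \cite[Section~4]{SLG19} on the saturated path. The weights $\ell_i$ are independent and uniform on $[-h,h]$. Independently of them, $\bv_1$ is a uniform unit vector in $\R^d$, and each $\bv_{i+1}$ is a uniform unit vector orthogonal to $\bv_i$. The noise covariance $\Omega$ is the Gram matrix of the $\bv_i$. The analysis in \cite{SLG19} takes $d\ge4^{10}\log^{10}n$; here a large constant is enough.

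\begin{theorem}\label{thm:gen}
Fix $h>0$.
\begin{enumerate}
\item[(i)] If $h<\mathrm e$, there are $d_h$ and $C_h$ such that, for all $d\ge d_h$, we have $\kappa\le n^{C_h}$ with probability $1-O(1/n)$.
\item[(ii)] Let $d\ge2$. With probability $1-o(1)$, we have $\kappa\ge\exp(n^{1/3})$ if $h=\mathrm e$, and $\kappa\ge(h/\mathrm e)^{n-o(n)}$ if $h>\mathrm e$.
\end{enumerate}
\end{theorem}

\xhdr{Notation.}
Constants in this section depend only on $h$. Let $\bx_1=\bv_1$ and $\bx_{i+1}=\ell_i\bx_i+\bv_{i+1}$, so that $\Sigma$ is the Gram matrix of the $\bx_i$. Put
\[
D_i=\langle\bx_i,\bv_i\rangle=s_i-b_{i-1}\ell_{i-1},\qquad y_i=\langle\bx_i,\bv_{i+1}\rangle .
\]
Then $D_1=1$, $D_{i+1}=1+\ell_iy_i$ and $|D_i|\le\|\bx_i\|$.

Let $0<\epsilon\le1/2$. The event $|1+\ell_iy_i|\le\epsilon$ requires $|y_i|\ge1/(2h)$. Since $\ell_i$ is independent of $y_i$, it has probability at most $2\epsilon$. So $\Sigma$ is almost surely regular, and with probability $1-O(1/n)$,
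\begin{equation}\label{eq:pivots}
|D_i|\ge n^{-2}\quad\text{and}\quad|\ell_i|\ge n^{-2}\qquad\text{for all }i\ge1.
\end{equation}
The threshold comes from the identity $\E\log|\ell_i|=\log(h/\mathrm e)$.

\subsection{The stable regime $h<\mathrm e$}

By monotone convergence, we can fix $K\ge2$ so that $\xi_i=\log(|\ell_i|+1/K)$ has mean $-\mu<0$. Call an index $i$ \emph{good} if $\|\bx_i\|\le K$. For an interval $J=\{r+1,\dots,t\}$ with $r\ge1$, let $N(J)$ be the number of good indices in $J$. We show that good indices are frequent, and that errors contract strongly at them.

\begin{lemma}\label{lem:good}
There are $c,C>0$, independent of $d$, such that with probability $1-O(1/n)$ we have $\|\bx_i\|\le n^C$ for all $i$ and $N(J)\ge c|J|-C\log n$ for all $J$.
\end{lemma}

\begin{proof}
The $\xi_i$ are independent and bounded. By Hoeffding's inequality and a union bound, there is $C_1$ such that, with probability $1-O(1/n)$,
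\[
\sum_{i=r}^{t-1}\xi_i\le-\frac\mu2(t-r)+C_1\log n\qquad\text{for all }r<t.
\]
Let $z_i=\log\max\{\|\bx_i\|/K,1\}$, which is zero exactly at the good indices. We have $\|\bx_{i+1}\|\le(|\ell_i|+1/K)\max\{\|\bx_i\|,K\}$ and $\xi_i\ge-\log K$. Hence
\[
z_{i+1}\le z_i+\xi_i+\mathbf 1[i+1\text{ is good}]\log K .
\]
The index $1$ is good. Summing from the last good index before $t$ gives $z_t\le C_1\log n$ for every $t$. Summing over $J$ then gives $N(J)\log K\ge\mu|J|/2-2C_1\log n$.
\end{proof}

\begin{lemma}\label{lem:product}
Let $S_i=|y_i/(1+\ell_iy_i)|$. If $d$ is large enough in terms of $h$, then with probability $1-O(1/n)$,
\[
\prod_{i\in J}\frac{S_i}{|\ell_{i-1}|}\le n^{O(1)}\qquad\text{for all intervals }J\subseteq\{2,\dots,n-1\}.
\]
\end{lemma}

\begin{proof}
Let $H=2/\sqrt h$. For every real $a$ we have $\E|\ell_i+a|^{-1/2}\le\E|\ell_i|^{-1/2}=H$. It follows that, for every fixed $y$,
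\[
\E\Big|\frac y{1+\ell_iy}\Big|^{1/2}\le\min\{H,\,3|y|^{1/2}\}.
\]
For the second bound, use $|1+\ell_iy|\ge1/2$ if $|y|\le1/(2h)$, and $H\le3|y|^{1/2}$ otherwise.

Let $\mathcal F_i$ be generated by $\bv_1,\dots,\bv_i$ and $\ell_1,\dots,\ell_{i-1}$. It determines $\bx_i$, and $\E[y_i^2\mid\mathcal F_i]\le\|\bx_i\|^2/(d-1)$. Fix $\vartheta\in(0,1)$ with $H^2\vartheta^c\le1$, where $c$ is from Lemma~\ref{lem:good}. If $d$ is so large that $3K^{1/2}(d-1)^{-1/4}\le H\vartheta$, then
\[
\E[S_i^{1/2}\mid\mathcal F_i]\le H\vartheta^{\mathbf 1[i\text{ is good}]}.
\]
Since $S_i$ is $\mathcal F_{i+1}$-measurable, repeated conditioning shows that $H^{-|J|}\vartheta^{-N(J)}\prod_{i\in J}S_i^{1/2}$ has mean at most one. The same is true of $H^{-|J|}\prod_{i\in J}|\ell_{i-1}|^{-1/2}$. By Markov's inequality, with probability $1-O(1/n)$ both are at most $n^3$ for all $J$. Together with Lemma~\ref{lem:good}, this gives
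\[
\prod_{i\in J}\Big(\frac{S_i}{|\ell_{i-1}|}\Big)^{1/2}\le n^6H^{2|J|}\vartheta^{c|J|-C\log n}\le n^{6+C\log(1/\vartheta)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}(i)]
Assume \eqref{eq:pivots} and the conclusions of the two lemmas. Let $|\cE_j|\le|\Sigma_j|$ for all $j$, and put $\delta_i=\Delta_{i,i+1}$ and $E_i=(B^T\cE B)_{i,i+1}$. Then $|E_i|\le(1+h)^2\max_t\|\bx_t\|^2$.

For $i\ge2$ we have $M_{i-1,i+1}=\langle\bx_{i-1},\bv_{i+1}\rangle=y_i/\ell_{i-1}$, because $\bv_i\perp\bv_{i+1}$. So \eqref{eq:linblock} becomes
\[
D_1\delta_1=E_1,\qquad D_i\delta_i=E_i-\frac{y_i}{\ell_{i-1}}\,\delta_{i-1}.
\]
Solving this recursion and using $|y_i|=S_i|D_{i+1}|$, we get
\[
|\delta_t|\le\sum_{r=1}^t\Big|\frac{E_r}{D_r}\Big|\,\Big|\frac{D_{t+1}}{D_{r+1}}\Big|\prod_{i=r+1}^t\frac{S_i}{|\ell_{i-1}|}\le n^{O(1)}.
\]
Dividing by $|\ell_t|\ge n^{-2}$ completes the proof.
\end{proof}

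\subsection{What happens when $h\ge\mathrm e$?}

\begin{proof}[Proof of Theorem~\ref{thm:gen}(ii)]
For $t<n$, the term of \eqref{eq:kappa} for the weight $\ell_t$ and the entry $s_t$ gives
\[
\kappa\ge\frac{s_t}{|D_t|}=\frac{\|\bx_t\|^2}{|\langle\bx_t,\bv_t\rangle|}\ge\|\bx_t\|.
\]
For $r<t$, fix everything except $\ell_r$. Then $\bx_t$ is an affine function of $\ell_r$ with slope $\ell_{r+1}\cdots\ell_{t-1}\bx_r$. The probability that $\|\bx_t\|$ is less than $n^{-3}$ times the norm of this slope is at most $n^{-3}/h$. Also, $\|\bx_r\|\ge|D_r|\ge n^{-2}$ under \eqref{eq:pivots}. So with probability $1-O(1/n)$,
\[
\log\kappa\ge\max_{1\le r<t<n}\ \sum_{i=r+1}^{t-1}\log|\ell_i|-5\log n .
\]
For $h>\mathrm e$, take $r=1$ and $t=n-1$ and apply the law of large numbers.

For $h=\mathrm e$, the summands have mean zero and variance one. Take $\Theta(n^{1/3})$ disjoint intervals of length $\lfloor n^{2/3}\rfloor$. By the central limit theorem, each has sum at least $2n^{1/3}$ with probability bounded away from zero. The intervals are independent, so at least one has such a sum with probability $1-o(1)$.
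\end{proof}

\section{A Procedure for Practitioners}

Theorem~\ref{thm:bad}(ii) shows that a well-conditioned $\Sigma$ and small degrees do not guarantee stability, even after random perturbation. For a given regular instance, $\kappa$ can be computed exactly, without the sampling heuristic of \cite{SLG19}. First solve \eqref{eq:recover}. Then, for each relevant $j$, solve \eqref{eq:linblock} in topological order, with $\cE$ equal to $\Sigma$ at the symmetric entry $j$ and zero elsewhere. Finally, add the moduli of the solutions as in \eqref{eq:kappa}. On a path this takes $O(n^2)$ arithmetic operations.

\appendix
\section{A Technical Lemma}

The following is an elementary form of the classical weak-type estimate for logarithmic derivatives of polynomials.

\begin{lemma}\label{lem:tail}
Let $\Sigma$ follow Model~\ref{mod:smooth}. Let $(f_i,j_i)$ be a finite list of pairs, where $f_i$ is a non-zero polynomial in the relevant entries and has degree $d_i$ in $\Sigma_{j_i}$. Suppose that $W\ge\max\{8,\sum_id_i\}$. Then, for $0<\varepsilon<1$,
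\[
\PP\Big[\sum_i\Big|\frac{\partial_{j_i}f_i}{f_i}\Big|>6\phi\,\frac W\varepsilon\log\frac W\varepsilon\Big]\le\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $T\ge2\phi$. Fix $i$ and condition on all entries except $x=\Sigma_{j_i}$. Almost surely, $f_i$ becomes a non-zero polynomial in $x$ with at most $d_i$ complex roots $\zeta$, counted with multiplicity. Then
\[
|\partial_{j_i}f_i/f_i|\le\sum_\zeta|x-\operatorname{Re}\zeta|^{-1}.
\]
Each summand exceeds $t$ with probability at most $2\phi/t$. Its minimum with $T$ therefore has mean at most
\[
\int_0^T\min\{1,2\phi/t\}\,dt=2\phi\Big(1+\log\frac T{2\phi}\Big).
\]
Let $S$ be the sum in the statement. The function $\min\{\cdot,T\}$ is subadditive on $[0,\infty)$, so
\[
\PP[S\ge T]\le\frac{\E\min\{S,T\}}T\le\frac{2\phi W}T\Big(1+\log\frac T{2\phi}\Big).
\]
Put $z=W/\varepsilon$ and $T=6\phi z\log z$. The right side is $\varepsilon\,(1+\log(3z\log z))/(3\log z)$, which is at most $\varepsilon$ because $z\ge8$.
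\end{proof}

\end{document}
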